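\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\bn}{\bm{\nu}}
\newcommand{\bO}{\bm{\Omega}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{median}

\begin{document}
\title{How to weight prior information in low-complexity models:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
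\maketitle

\begin{abstract}
In compressed sensing, knowledge of how the support of a signal is spread
over $L$ classes can be used by giving each class its own weight in the
regularizer. Daei and Haddadi studied this for sparsity in a dictionary,
block sparsity and gradient sparsity. Their main result says that the
optimal weights are unique up to scale, and that the optimally weighted
program needs about as many measurements as $L$ separate programs together.
We give one short proof for the three models. Its only analytic step is that
exchanging the expectation and the infimum in the formula for the statistical
dimension costs at most $1$, whatever the regularizer. The reason is that
minimizing over one scalar changes a Hessian by a matrix of rank one. The
resulting bounds are stronger than the original ones: for block sparsity,
the two measurement counts differ by at most $L$. We also correct three
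points of the original statements.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ sparse} vector $\bx\in\R^n$ can be reconstructed from far
fewer than $n$ random linear measurements by $\ell_1$ minimization
\cite{CT,Donoho}, and other convex regularizers do the same for other
structures. Often the entries, blocks or differences of $\bx$ come in $L$
classes, and the fraction of active ones in each class is known. One then
splits the regularizer into pieces $f_1,\dots,f_L$ and solves
\begin{align}
\mathsf{P}_{\bo}:\quad&\min_{\bz\in\R^n}\ f_{\bo}(\bz):=
\sum_{i=1}^L\omega_if_i(\bz)\nonumber\\
&\ \mathrm{s.t.}\ \ \bm{A}\bz=\bm{A}\bx .
\end{align}
The number of Gaussian measurements that $\mathsf{P}_{\bo}$ needs is given
by the statistical dimension
\begin{equation}\label{eq.delta}
\delta(\bo)=\E\inf_{t\ge0}\dist^2(\bg,t\,\partial f_{\bo}(\bx)),
\end{equation}
where $\bg$ is standard normal. Weights are called \emph{optimal} if they
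minimize the more tractable upper bound \cite{Stojnic,CRPW}
\begin{equation}\label{eq.hat}
\hat\delta(\bo)=\inf_{t\ge0}\E\dist^2(\bg,t\,\partial f_{\bo}(\bx)).
\end{equation}

The main result of Daei and Haddadi \cite{DH} is stated once for each of
three signal models. It says that the optimal weights are unique up to
scale, and it compares their cost with the total cost of recovering the $L$
parts of the signal separately. The hard point is to control the gap between
\eqref{eq.delta} and \eqref{eq.hat}. We show directly that this gap never
exceeds $1$. After that, the comparison takes a few lines.

\subsection{Related Works}
Oymak et al.\ in \cite{OKH} treated weighted $\ell_1$ minimization with two
classes. They found that the optimized upper bound is the sum of the upper
bounds of the two classes.

Amelunxen et al.\ in \cite{ALMT} proved that the statistical dimension
locates the phase transition. For a norm $f$, their Theorem 4.3 bounds the
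gap between \eqref{eq.delta} and \eqref{eq.hat} by
\begin{equation}\label{eq.almt}
\frac{2\sup\{\|\bz\|:\bz\in\partial f(\bx)\}}{f(\bx/\|\bx\|)}.
\end{equation}
The proof linearizes in $t$, and then estimates the variances of the random
minimizer and of the random slope with the Gaussian Poincar\'e inequality.
They asked for an optimal error estimate. Other estimates, which need an
orthogonality condition on the subdifferential and grow with the width of
the descent cone, appear in \cite{FM,ZXCL,DHAL}.

Flinth in \cite{Flinth} extended \cite{OKH} to any number of classes and
used \eqref{eq.almt} to pass to the true threshold. He also observed that
the weights can be optimized one at a time, and we use this observation in
Section \ref{sec.block}.

Daei and Haddadi in \cite{DH} carried this program to the three models. They
evaluate \eqref{eq.almt} six times and prove a separate convexity lemma for
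each model. The block case reappears, with the same error terms, in
\cite{DHA1}. The shortest earlier route known to us combines Flinth's
observation with \eqref{eq.almt}. It needs the proof of \eqref{eq.almt}, and
then estimates of its numerator and denominator at a specially chosen
signal, both for the weighted program and for the separate ones.

\subsection{Applications}
The three models describe, for example, images whose wavelet coefficients
are denser at coarse scales, multichannel signals whose channels share a
support, and piecewise constant signals whose jumps cluster in known
regions. See \cite{DH,DHA1} for more.

\subsection{Contributions}
Let $\delta_i$ be the statistical dimension of the unweighted program for
class $i$ alone. We prove the following.
\begin{enumerate}
\item In every model, $0\le\hat\delta(\bo)-\delta(\bo)\le1$. The proof is
one calculus computation and involves no estimate specific to a model. It
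replaces \eqref{eq.almt} and its six evaluations. We have not found this
bound in the literature.
\item In every model, optimal weights $\bo^*$ exist and are unique up to
scale \cite[Props.~IV.8, V.6, VI.8]{DH}. This follows from the parallelogram
law.
\item For blocks and for dictionary coefficients,
\[
0\le\delta(\bo^*)-\sum_{i=1}^L\delta_i\le L.
\]
This strengthens both sides of \cite[Thms.~IV.9, V.7]{DH}. The lower bound
needs no error estimate at all.
\item For gradient sparsity, the inequality of \cite[Thm.~VI.9]{DH} follows
by counting dimensions, because its error terms are large. As a supplement,
we prove the asymptotic equality announced in the introduction of \cite{DH},
for partitions made of $o(n)$ intervals.
\end{enumerate}
No result of \cite{DH} is used. Three points of \cite{DH} are incorrect as
printed: the space in which the separate parts are recovered, a factor $2$
in the weight equations, and the closed form for total variation with the
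equations derived from it. Remarks \ref{rem.block} and \ref{rem.tv} explain
why, and we prove corrected statements.

\subsection{Outline of the paper}
Section \ref{sec.model} puts the three models in a common form. Section
\ref{sec.conic} proves the two lemmas on which the argument rests. Sections
\ref{sec.block}, \ref{sec.dict} and \ref{sec.tv} apply them to blocks,
dictionaries and gradients. Section \ref{sec.end} concludes. The two
appendices prove complements on which the main argument does not depend.

\subsection{Notation}
Vectors and matrices are bold, sets are calligraphic, and
$[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean,
$(a)_+=\max\{a,0\}$, and $\preceq$ is the semidefinite order. The vectors
$\bm{e}_i$ form the standard basis, and $\bm{1}$ is the all-ones vector. The
vector $\bg$ is standard normal in the space at hand, and $\chi_k$ is the
norm of such a vector in $\R^k$. For a matrix of full rank, $\kappa(\cdot)$
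is the ratio of its extreme singular values.

\section{Signal Model and Methodology}\label{sec.model}
\subsection{Structured Signal Model}
\begin{defn}\label{def.model}
Let $\bm{B}\in\R^{qk\times n}$ have full row rank, and split it into blocks
$\bm{B}_1,\dots,\bm{B}_q$ of $k$ rows. The support of $\bx\in\R^n$ is
$\cS=\{b:\bm{B}_b\bx\ne\bm{0}\}$, and $s=|\cS|$. For a partition of $[q]$
into classes $\cP_1,\dots,\cP_L$, put
\[
s_i=|\cP_i\cap\cS|,\quad \alpha_i=\frac{s_i}{|\cP_i|},\quad
f_i(\bz)=\sum_{b\in\cP_i}\|\bm{B}_b\bz\|.
\]
\end{defn}
The models of \cite{DH} are the following cases.
\begin{enumerate}
\item \textbf{Block sparsity}: $\bm{B}=\bm{I}$ and $n=qk$.
\item \textbf{Entrywise sparsity} in a dictionary $\bO\in\R^{p\times n}$ of
rank $n$: the measurement counts in \cite{DH} are defined through the
coefficient vector. Thus $\bO\bx\in\R^p$ takes the place of $\bx$, with
$\bm{B}=\bm{I}$, $q=p$ and $k=1$.
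\item \textbf{Gradient sparsity}: $q=n-1$, $k=1$ and $\bm{B}=\bO_d$, where
$(\bO_d\bz)_j=z_j-z_{j+1}$.
\end{enumerate}
Weights range over $\R_+^L\setminus\{\bm{0}\}$. We assume that every
$s_i\ge1$, as the bounds and proofs in \cite{DH} do. We also assume
$\cS\ne[q]$. (If $\cS=[q]$, then $\hat\delta$ is constant, and the
inequalities below hold with any weights as $\bo^*$.)

\subsection{Measurement Matrix}
The entries of $\bm{A}\in\R^{m\times n}$ are independent standard normal
variables. A program succeeds if $\bx$ is its only solution.

\subsection{Methodology}
The subdifferential of $f_{\bn}$ at $\bx$ is
$\C(\bn)=\bm{B}^T\Q(\bn)$. Here $\Q(\bn)$ consists of the vectors
$\bm{\xi}=(\bm{\xi}_b)_{b\in[q]}$ such that, for $b\in\cP_i$,
\begin{equation}\label{eq.Q}
\bm{\xi}_b=\nu_i\frac{\bm{B}_b\bx}{\|\bm{B}_b\bx\|}\ \ (b\in\cS),\qquad
\|\bm{\xi}_b\|\le\nu_i\ \ (b\notin\cS).
\end{equation}
As in \cite{Flinth,DH}, we absorb $t$ into the weights and define
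\[
J(\bn)=\E\dist^2(\bg,\C(\bn)),\qquad\bn\in\R_+^L,
\]
so that $\hat\delta(\bo)=\inf_{t\ge0}J(t\bo)$.

The $i$th \emph{separate program} minimizes $f_i$ in the space of the
coordinates that $f_i$ involves. In that space, let $\C_i$ be the
subdifferential of $f_i$ at the restriction of $\bx$. Let
$J_i(t)=\E\dist^2(\bg,t\C_i)$, and let $\delta_i$ and $\hat\delta_i$ be the
analogues of \eqref{eq.delta} and \eqref{eq.hat}.

\section{Conic Geometry}\label{sec.conic}
\subsection{Descent Cones and Statistical Dimension}
The descent cone $\mathcal{D}(f,\bx)$ is the set of $\bh$ with
$f(\bx+t\bh)\le f(\bx)$ for some $t>0$. The statistical dimension of a
convex cone $\K$ with polar $\K^\circ$ is
\begin{equation}\label{eq.sd}
\delta(\K)=\E\dist^2(\bg,\K^\circ)
=\E\sup_{\bh\in\K}\big(2\langle\bg,\bh\rangle-\|\bh\|^2\big).
\end{equation}
It increases with $\K$ and equals the dimension when $\K$ is a subspace. If
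$f$ is finite and convex and $\bx$ does not minimize it, then
$\mathcal{D}(f,\bx)^\circ=\bigcup_{t\ge0}t\,\partial f(\bx)$
\cite[Cor.~23.7.1]{Rock}. Since $f_{\bo}(\bx)>0$, the quantity
\eqref{eq.delta} is therefore $\delta(\mathcal{D}(f_{\bo},\bx))$.

Its meaning comes from \cite[Thm.~II]{ALMT}. For $0<\eta<1$, minimizing $f$
subject to $\bm{A}\bz=\bm{A}\bx$ succeeds with probability at least $1-\eta$
if
\begin{equation}\label{eq.pt}
m\ge\delta(\mathcal{D}(f,\bx))+\sqrt{8n\log(4/\eta)},
\end{equation}
and with probability at most $\eta$ if
$m\le\delta(\mathcal{D}(f,\bx))-\sqrt{8n\log(4/\eta)}$. Among our proofs,
only Appendix \ref{app.dict} uses this fact.

\subsection{Exchanging the Infimum and the Expectation}
The idea is to average over part of the Gaussian noise before minimizing,
and over the rest afterwards. This kind of interpolation along the heat flow
is a standard device \cite{BGL}. The Schur complement formula for a partial
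minimum, which appears in \eqref{eq.schur}, is also classical
\cite[App.~A.5.5]{BV}.

\begin{lem}\label{lem.gap}
For every nonempty compact convex set $\C\subset\R^n$,
\[
\inf_{t\ge0}\E\dist^2(\bg,t\C)\le\E\inf_{t\ge0}\dist^2(\bg,t\C)+1.
\]
\end{lem}
\begin{proof}
Let $F(t,\by)=\min_{\bz\in t\C}\|\by-\bz\|^2$. The set
$\{(t,\bz):t\ge0,\ \bz\in t\C\}$ is convex, so $F$ is jointly convex. Also,
$F(t,\by)-\|\by\|^2$ is a minimum of affine functions of $\by$, so it is
concave in $\by$. Fix $\epsilon>0$. For $r\ge0$ and $t>0$, put
\begin{align*}
u(r,t,\by)&=\E F(t,\by+\sqrt r\,\bg)+\epsilon(t+1/t),\\
v(r,\by)&=\min_{t>0}u(r,t,\by).
\end{align*}
Both properties of $F$ pass to $u(r,\cdot,\cdot)$. In particular, $v$ is
convex in $\by$. Below, subscripts denote partial derivatives, and $\nabla$
and $\Delta$ act on $\by$.

For $r>0$ the function $u$ is smooth. Indeed, its first term is
$t^2H(r/t^2,\by/t)$, where $H(r,\by)=\E F(1,\by+\sqrt r\,\bg)$ is a
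convolution with the heat kernel. Hence
\begin{equation}\label{eq.heat}
u_r=\tfrac12\Delta u,\qquad \bm{0}\preceq\nabla^2u\preceq2\bm{I}.
\end{equation}
Because of the $\epsilon$ term, $u_{tt}>0$ and the minimum over $t$ is
attained at the unique root of $u_t=0$. This root is smooth in $(r,\by)$ by
the implicit function theorem, and its gradient in $\by$ is
$-\nabla u_t/u_{tt}$. At the root we thus have $v_r=u_r$,
$\nabla v=\nabla u$, and
\begin{equation}\label{eq.schur}
\nabla^2v=\nabla^2u-\bm{M},\qquad
\bm{M}=\frac{\nabla u_t\,(\nabla u_t)^T}{u_{tt}}.
\end{equation}
Since $v$ is convex in $\by$, we get
$\bm{M}\preceq\nabla^2u\preceq2\bm{I}$. Since $\bm{M}$ has rank at most one,
$\tr\bm{M}\le2$. Therefore
\[
v_r-\tfrac12\Delta v=\tfrac12\tr\bm{M}\le1.
\]

Let $\varphi(r)=\E\,v(r,\sqrt{1-r}\,\bg)$. For $0<r<1$, differentiation and
Gaussian integration by parts give
\[
\varphi'(r)=\E\big[(v_r-\tfrac12\Delta v)(r,\sqrt{1-r}\,\bg)\big]\le1.
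\]
Both steps are valid because $0\le v_r\le n$ and
$\bm{0}\preceq\nabla^2v\preceq2\bm{I}$. By \eqref{eq.heat}, $u$ and hence
$v$ are $n$-Lipschitz in $r\ge0$. Moreover, $v$ is continuous in $\by$ and
$0\le v\le u(r,1,\by)$, which grows quadratically. So $\varphi$ is
continuous on $[0,1]$, and $\varphi(1)\le\varphi(0)+1$. This implies
\[
\inf_{t\ge0}\E F(t,\bg)\le
\E\min_{t>0}\big[F(t,\bg)+\epsilon(t+1/t)\big]+1.
\]
Let $\epsilon\downarrow0$, using dominated convergence and the continuity of
$F$ at $t=0$.
\end{proof}

If $\C$ is a single nonzero point, the gap equals $1/2$, so a constant is
the best possible order.

\begin{prop}\label{prop.gap}
In all three models and for all weights,
\[
0\le\hat\delta(\bo)-\delta(\bo)\le1,\qquad
0\le\hat\delta_i-\delta_i\le1 .
\]
\end{prop}
\begin{proof}
The lower bounds say that $\E\inf\le\inf\E$. The upper bounds are Lemma
\ref{lem.gap} for $\C(\bo)$ and $\C_i$.
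\end{proof}

On this scale, the bounds of
\cite[Props.~IV.5, IV.6, V.3, V.4, VI.4, VI.5]{DH} are $2\sqrt{q/s}$ and
$2\sqrt{q/L}$, multiplied by $\kappa(\bO_d)$ for gradient sparsity. Each is
at least $2$, so all six follow.

\subsection{Uniqueness of the Optimal Weights}
\begin{lem}\label{lem.unique}
The function $J$ is strictly convex and has a unique minimizer $\bn^*$ on
$\R_+^L$, and $\bn^*\ne\bm{0}$. The optimal weights $\bo^*$ are exactly the
positive multiples of $\bn^*$, and $\hat\delta(\bo^*)=\min J$.
\end{lem}
\begin{proof}
Let $c>0$ be the smallest singular value of $\bm{B}$. Every class meets
$\cS$, so \eqref{eq.Q} gives
\begin{equation}\label{eq.apart}
\|\bz-\bz'\|\ge c\|\bn-\bn'\|\quad
\text{for }\bz\in\C(\bn),\ \bz'\in\C(\bn').
\end{equation}
Take $\bz$ and $\bz'$ nearest to $\bg$. Their midpoint lies in
$\C(\frac{\bn+\bn'}2)$, so the parallelogram law yields
\[
J\Big(\frac{\bn+\bn'}2\Big)\le\frac{J(\bn)+J(\bn')}2
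-\frac{c^2}4\|\bn-\bn'\|^2 .
\]
The function $J$ is continuous, because $\C(\bn)=\sum_i\nu_i\C(\bm{e}_i)$
with compact summands. Hence it is strictly convex. Jensen's inequality and
\eqref{eq.apart} give $J(\bn)\ge\dist^2(\bm{0},\C(\bn))\ge c^2\|\bn\|^2$.
So $J$ has exactly one minimizer.

Since $\cS\ne[q]$, there are distinct $\bz,\bz'\in\C(\bm{1})$. Using the
nearer of $t\bz$ and $t\bz'$, we find for small $t>0$ that
\[
J(t\bm{1})\le n-t\,\E|\langle\bg,\bz-\bz'\rangle|+O(t^2)<n=J(\bm{0}).
\]
Thus $\bn^*\ne\bm{0}$. Finally,
$\hat\delta(\bo)=\min_{t\ge0}J(t\bo)\ge J(\bn^*)$, with equality exactly
when the ray through $\bo$ contains $\bn^*$.
\end{proof}

By Proposition \ref{prop.gap}, $\delta(\bo^*)\le\delta(\bo)+1$ for every
$\bo$. So no other weights lower the true threshold by more than one
measurement.

\section{Block Sparsity}\label{sec.block}
Two questions remain for each model: what are the optimal weights, and how
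does their cost compare with that of the separate programs? We take blocks
first, since the dictionary model reduces to blocks of length one.

\subsection{Number of Measurements for Successful Recovery}
The classes involve disjoint coordinates, so
$\C(\bn)=\nu_1\C_1\times\dots\times\nu_L\C_L$. Writing $\bg_i$ for the part
of $\bg$ in class $i$, we have
\begin{equation}\label{eq.split}
\dist^2(\bg,\C(\bn))=\sum_{i=1}^L\dist^2(\bg_i,\nu_i\C_i),
\end{equation}
and hence $J(\bn)=\sum_iJ_i(\nu_i)$. By \eqref{eq.Q}, the set $t\C_i$ is a
product of $s_i$ points of norm $t$ and $|\cP_i|-s_i$ balls of radius $t$.
Therefore
\begin{equation}\label{eq.Ji}
J_i(t)=|\cP_i|\big[\alpha_i(k+t^2)+(1-\alpha_i)\E(\chi_k-t)_+^2\big].
\end{equation}

\subsection{Optimal Weights}
\begin{thm}\label{thm.block}
The optimal weights are unique up to a positive factor. With a suitable
scaling, $\omega_i^*$ is the unique nonnegative root of
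\begin{equation}\label{eq.weights}
\alpha_i\omega_i^*=(1-\alpha_i)\,\E(\chi_k-\omega_i^*)_+ .
\end{equation}
Moreover,
\begin{equation}\label{eq.add}
\sum_{i=1}^L\delta_i\le\delta(\bo^*)\le\sum_{i=1}^L\delta_i+L,
\end{equation}
and the lower bound holds for all weights.
\end{thm}
\begin{proof}
Uniqueness is Lemma \ref{lem.unique}. By \eqref{eq.split}, $\nu_i^*$
minimizes $J_i$. By \eqref{eq.Ji}, $J_i'$ is strictly increasing and
$J_i'(0)\le0$. So $\nu_i^*$ is the only root of $J_i'$, which is
\eqref{eq.weights}. Proposition \ref{prop.gap} gives
\[
\delta(\bo^*)\le\hat\delta(\bo^*)=\min J=\sum_i\hat\delta_i
\le\sum_i\delta_i+L.
\]
For the lower bound, let each class choose its own $t$ in \eqref{eq.split}.
For any $\bo$,
\begin{align*}
\delta(\bo)&=\E\inf_{t\ge0}\sum_i\dist^2(\bg_i,t\omega_i\C_i)\\
&\ge\sum_i\E\inf_{t\ge0}\dist^2(\bg_i,t\C_i)=\sum_i\delta_i.\qedhere
\end{align*}
\end{proof}

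The inequality of \cite[Thm.~V.7]{DH} and \cite[Thm.~3]{DHA1} is
\begin{equation}\label{eq.old}
-\frac2{\sqrt{qL}}\le\frac{\delta(\bo^*)-\sum_i\delta_i}q
\le\frac2{\sqrt q}\sum_{i=1}^Ls_i^{-1/2}.
\end{equation}
It follows from \eqref{eq.add}, since the middle term lies in $[0,L/q]$ and
$s_i\le q$.

\begin{rem}\label{rem.block}
(a) The weight equations printed in \cite{DH} have $2(1-\alpha_i)$ in place
of $1-\alpha_i$, through a slip in differentiation. Equation
\eqref{eq.weights} agrees with \cite[Cor.~11]{Flinth} and
\cite[Prop.~3]{DHA1}.

(b) The separate parts are written in \cite{DH} as vectors of full length.
They must be recovered in their own coordinates, as in \cite{OKH,Flinth}, or
\eqref{eq.old} fails. To see this, take $k=1$, two classes of size $q/2$,
and a signal with exactly one zero entry. Put
$c_0=\min_{t\ge0}[t^2+\E(\chi_1-t)_+^2]>0$. By \eqref{eq.Ji} and Lemma
\ref{lem.gap}, each part, padded with zeros to length $q$, has statistical
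dimension at least $(q/2-1)(1+c_0)-1$. The sum of the two exceeds
$\delta(\bo^*)\le q$ by at least $c_0q-O(1)$.
\end{rem}

\section{Entrywise Sparsity in a Dictionary}\label{sec.dict}
In this section $\kappa=\kappa(\bO)$, and $f_{\bo}$, $\delta(\bo)$ and
$\delta_i$ refer to the coefficient vector $\bO\bx$. The normalized
measurement counts are defined in \cite{DH} as
\[
m(\bo)=\frac{\kappa^2\delta(\bo)+1}p,\qquad
m_i=\frac{\kappa^2\delta_i+1}p .
\]

\subsection{Number of Measurements for Successful Recovery}
The next statement explains this definition. For $\bo=\bm{1}$ it contains
\cite[Thm.~IV.1, Prop.~IV.2]{DH}. It is proved in Appendix \ref{app.dict}.

\begin{prop}\label{prop.dict}
Let $\K$ be the descent cone of $\bz\mapsto f_{\bo}(\bO\bz)$ at $\bx$. Then
$\delta(\K)\le\kappa^2\delta(\bo)$. Put
$\mu=\kappa^2\delta(\bo)+1-\delta(\K)$ and let $0<\eta<1$. If
\[
m\ge\kappa^2\delta(\bo)+1+\sqrt{8n\log(4/\eta)},
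\]
then minimizing $f_{\bo}(\bO\bz)$ subject to $\bm{A}\bz=\bm{A}\bx$ succeeds
with probability at least $1-\eta e^{-\mu^2/(8n)}$.
\end{prop}

\subsection{Optimal Weights}
\begin{thm}
The optimal weights are unique up to a positive factor and are given by
\eqref{eq.weights} with $k=1$. They satisfy
\[
0\le m(\bo^*)-\sum_{i=1}^Lm_i-\frac{1-L}p\le\frac{\kappa^2L}p .
\]
\end{thm}
\begin{proof}
Apply Theorem \ref{thm.block} to $\bO\bx$ with $k=1$, and multiply
\eqref{eq.add} by $\kappa^2/p$.
\end{proof}

This implies \cite[Thm.~IV.9]{DH}, which places the same quantity between
$-2\kappa^2/\sqrt{pL}$ and $2\kappa^2\sum_i(ps_i)^{-1/2}$.

\section{Gradient Sparsity}\label{sec.tv}
Here neighboring classes share a sample, so $J$ no longer splits into a sum.
The results of Section \ref{sec.conic} did not use such a splitting and
still apply.

\subsection{Number of Measurements for Successful Recovery}
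By Proposition \ref{prop.gap}, $\hat\delta(\bo)$ is within $1$ of the true
threshold. It is the quantity minimized in \cite[Lemma~VI.6]{DH}, but it
does not have the closed form given in that paper.

\begin{rem}\label{rem.tv}
The closed form in \cite[Lemmas~VI.1, VI.2]{DH} minimizes each coordinate of
$\bg-t\bO_d^T\bm{\xi}$ separately. This only yields a lower bound on
$\hat\delta$, which is how the later paper \cite{DHA2} presents it. For
$L=1$ and $\bx=(0,0,1,1)$, the closed form multiplied by $n-1$ is
\[
2\,\E\dist^2(g,[0,2t])+2\,\E\dist^2(g,[-t,t]).
\]
Its derivative is negative for all $t\ge0$, so the stationarity equations of
\cite[Prop.~VI.8]{DH} have no solution. Its infimum is $1$. However,
$\delta\ge3/2$, because the descent cone contains the half-plane
$\{a\bm{1}-b\bx:a\in\R,\ b\ge0\}$. Proposition \ref{prop.tv} gives the
correct equations.
\end{rem}

\subsection{Optimal Weights}
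Let $\sigma_i(\bh)=\max_{\bz\in\C(\bm{e}_i)}\langle\bz,\bh\rangle$, the
derivative of $f_i$ at $\bx$ in the direction $\bh$. Let $\bh_{\bn}$ be
$\bg$ minus its projection onto $\C(\bn)$.

\begin{prop}\label{prop.tv}
The optimal weights are the positive multiples of the unique
$\bn\in\R_+^L$ such that, for every $i$,
\[
\E\,\sigma_i(\bh_{\bn})\le0,\quad\text{with equality if }\nu_i>0 .
\]
\end{prop}
\begin{proof}
We have
\[
\dist^2(\bg,\C(\bn))=\max_{\bh}\Big[2\langle\bg,\bh\rangle-\|\bh\|^2
-2\sum_i\nu_i\sigma_i(\bh)\Big],
\]
and $\bh_{\bn}$ is the only maximizer. Its norm is at most $\|\bg\|+O(1)$
for bounded $\bn$. So we may differentiate at the maximizer (Danskin's
theorem \cite[App.~B]{Bert}) and under the expectation, which gives
$\partial J/\partial\nu_i=-2\,\E\,\sigma_i(\bh_{\bn})$. The stated conditions
are thus the first-order conditions for the convex function $J$ on $\R_+^L$.
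Now apply Lemma \ref{lem.unique}.
\end{proof}

Two kinds of separate program are compared with $\mathsf{P}_{\bo^*}$ in
\cite{DH}. The first keeps the variations between classes. It uses all
differences in $\cP_i$, and its statistical dimension is $\delta_i$. The
second ignores those variations. It uses only the samples indexed by
$\cP_i$, with sample $n$ joined to the class of $n-1$, and the differences
between adjacent ones. Call its statistical dimension $\delta_i^-$. A
\emph{run} is a maximal interval of $[n-1]$ contained in one class.

\begin{thm}\label{thm.tv}
(a) Let $\kappa=\kappa(\bO_d)$. For any $\hat s_1,\dots,\hat s_L\in[n]$,
\[
\sum_i\frac{\delta_i^-}{n-1}-\frac{2\kappa}{\sqrt{nL}}
\le\frac{\delta(\bo^*)}{n-1}
\le\sum_i\Big(\frac{\delta_i}{n-1}+\frac{2\kappa}{\sqrt{n\hat s_i}}\Big).
\]
(b) If the partition has $R$ runs, then
\[
\Big|\delta(\bo^*)-\sum_i\delta_i\Big|\le11\,R^{1/3}n^{2/3}.
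\]
\end{thm}
\begin{proof}
(a) The singular values of $\bO_d$ are $2\sin\frac{j\pi}{2n}$ for
$j\in[n-1]$, so $\kappa=\cot\frac{\pi}{2n}\ge n/2$. Every error term is
therefore at least $1$. The descent cones contain the constant vectors, so
$1\le\delta(\bo^*)\le n$ and $\delta_i\ge1$. The programs of the second kind
use disjoint sets of samples, so $\sum_i\delta_i^-\le n$. Both inequalities
follow.

(b) See Appendix \ref{app.tv}.
\end{proof}

Part (a) is \cite[Thm.~VI.9]{DH}, where $\hat s_i$ counts the indices of
$\cP_i$ at or just after a jump. That the condition number of a difference
matrix makes bounds of this type trivial was noted in \cite{ALW}. Part (b)
goes further: its normalized error tends to zero whenever $R=o(n)$. When the
classes are intervals, $R=L$.

\section{Conclusion}\label{sec.end}
Uniqueness of the optimal weights comes from the parallelogram law. When the
classes use disjoint coordinates, the weighted program costs at least as
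much as the separate ones, because each of those may choose its own scale.
With optimal weights it costs at most $L$ more, because fixing a scale in
advance loses at most one measurement. The last fact holds for every compact
convex subdifferential, so it also applies beyond the three models
considered here.

\appendices
\section{Proof of Proposition \ref{prop.dict}}\label{app.dict}
The use of Gaussian comparison here follows \cite{DH,ALW}. The
Sudakov--Fernique inequality \cite[Sec.~2.2]{AT} says that
$\E\max X\le\E\max Y$ for Gaussian vectors with equal means and
$\E(X_a-X_b)^2\le\E(Y_a-Y_b)^2$ for all $a,b$. By monotone convergence, it
extends to continuous processes indexed by $\K$.

Rescale $\bO$ so that $\|\bh\|\le\|\bO\bh\|\le\kappa\|\bh\|$; this changes
no descent cone. Let $\bg'$ be standard normal in $\R^p$, and let
$\K'=\mathcal{D}(f_{\bo},\bO\bx)$, which contains $\bO\K$. By \eqref{eq.sd}
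and the comparison inequality,
\begin{align*}
\delta(\K)&\le\E\sup_{\bh\in\K}
\big(2\langle\bg',\bO\bh\rangle-\|\bh\|^2\big)\\
&\le\E\sup_{\by\in\K'}\big(2\langle\bg',\by\rangle-\kappa^{-2}\|\by\|^2\big)
=\kappa^2\delta(\bo).
\end{align*}
In particular, $\mu\ge0$. For $\eta'=\eta e^{-\mu^2/(8n)}$ we have
\[
\sqrt{8n\log(4/\eta')}\le\mu+\sqrt{8n\log(4/\eta)}\le m-\delta(\K),
\]
so \eqref{eq.pt} applies with $\eta'$ in place of $\eta$. \qed

\section{Proof of Theorem \ref{thm.tv}(b)}\label{app.tv}
The joint and the separate programs differ only at the ends of runs. These
ends cost little when the weights are bounded, and we show that capping the
weights also costs little.

Call the sample $j$ \emph{inner} if $j-1$ and $j$ lie in the same run. Put
$\rho_j(\bm{\xi})=g_j+\xi_{j-1}-\xi_j$ and
\[
I(\bn)=\E\min_{\bm{\xi}\in\Q(\bn)}\sum_{j\text{ inner}}\rho_j(\bm{\xi})^2 .
\]
Let $G(\bn)$ be either $J(\bn)$ or $\sum_iJ_i(\nu_i)$. In both cases, $G$ is
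obtained from $I$ by adding at most $2R$ squares inside the minimum, for the
samples at the ends of runs. Each is at most
$(|g_j|+2\|\bm{\xi}\|_\infty)^2$ for some $j$. We claim that for every
$T>0$,
\begin{equation}\label{eq.cap}
0\le\inf G-\inf I\le\frac nT+2R(1+2T)^2 .
\end{equation}
The lower bound is clear.

For the upper bound, let $a_1$ be uniform on $[-T,T]$ and independent of
$\bg$. For $2\le j\le n-1$, set $a_j=a_{j-1}+g_j$ if this lies in $[-T,T]$,
and $a_j=a_{j-1}$ otherwise. This is the Metropolis chain \cite{Metro}; its
transition kernel is symmetric, so every $a_j$ is uniform. Given $g_j$, step
$j$ is refused with probability at most $|g_j|/(2T)$. Hence
\[
\E\rho_j(\bm{a})^2\le\frac{\E|g_j|^3}{2T}\le\frac1T .
\]

Fix $\bn$, and let $\bm{\xi}$ attain the minimum in $I(\bn)$. For
$j\in\cP_i$, put $c_j=(\nu_i-T)_+$ and
\[
\xi_j'=\med(\xi_j-c_j,\ a_j,\ \xi_j+c_j).
\]
If $\nu_i\le T$, then $\xi_j'=\xi_j$. If $\nu_i>T$, the interval
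$[\xi_j-c_j,\xi_j+c_j]$ meets $[-T,T]$, and $\xi_j'$ lies in the
intersection. When $\xi_j=\pm\nu_i$, this intersection is the single point
$\pm T$. Thus $\bm{\xi}'\in\Q(\bn')$, where $\nu_i'=\min\{\nu_i,T\}$.

At an inner sample, $c_{j-1}=c_j$. The median commutes with translations and
is $1$-Lipschitz for the maximum norm, so
\[
|\rho_j(\bm{\xi}')|\le\max\{|\rho_j(\bm{\xi})|,|\rho_j(\bm{a})|\}.
\]
Square, sum over the inner samples, add the end terms and take expectations.
This gives $G(\bn')\le I(\bn)+n/T+2R(1+2T)^2$, which proves \eqref{eq.cap}.

Now take $T=\frac12(n/R)^{1/3}$. The right side of \eqref{eq.cap} is then at
most $10R^{1/3}n^{2/3}$. The two values of $\inf G$ are $\hat\delta(\bo^*)$
and $\sum_i\hat\delta_i$, so these differ by at most that amount. By
Proposition \ref{prop.gap}, removing the hats changes the difference by at
most $L\le R\le R^{1/3}n^{2/3}$. \qed

\end{document}
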